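# Pruning Mixed Policy Scopes Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician comparing treatment regimens must choose which variables to act on and what each action may depend on. Each such choice is a policy scope, and a list of them is a mixed policy scope. Before experimenting, one would like to discard every scope that is matched by another in each model compatible with the causal diagram. We ask whether these scopes can be recognized, and show that they cannot. The problem is undecidable, even without unobserved confounders and with at most ten actions per scope. It is also undecidable when the number of scopes is bounded by a constant. Consequently, no sound and effective system of graphical pruning rules is complete. The obstruction carries over to online learning. For variables with at most $k$ states and any fixed $m>12$, no algorithm distinguishes instances with minimax regret $\tilde O(\sqrt{k^{12}T})$ from instances with regret $\Omega(\sqrt{k^mT})$.

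## 1 Introduction

Many questions in causal inference concern all models compatible with a diagram, and can nevertheless be answered by inspecting the diagram. Conditional independence and the identification of causal effects are familiar examples. Decision-making provides others. There are complete graphical criteria for the sets of variables that may be worth intervening on in a bandit without covariates [6], and for the observations that may be worth making in a soluble influence diagram [16].

Zhang and Bareinboim [17] study online learning over a *mixed policy scope*, an arbitrary list of specifications of where to intervene and what to observe. Their regret bound improves when the list is shortened, and they propose removing redundant scopes with the graphical conditions of [7]. A recent survey lists a complete characterization in the presence of covariates as an open problem [2].

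For concreteness, consider Fig. 1a. Under standard care, a patient's condition $Z_i$ is summarized in a chart entry $B_i$, which determines a treatment $X_i$. The recovery $Y$ depends on both conditions and both treatments. The regimen in Fig. 1b prescribes $X_2$ directly from $Z_2$, and uses the freed entry $B_2$ to inform $X_1$. The regimen in Fig. 1c does the opposite. Standard care can outperform either regimen, but never both: the first can imitate it if $B_2$ has at least as many states as $B_1$, and the second can otherwise. Standard care may therefore be dropped from this list. The proof uses a fact about integers, namely that any two are comparable.

```
(a) Z1 → B1 → X1      (b) Z1 ⇒ B2 ⇒ X1      (c) Z1 ⇒ X1
    Z2 → B2 → X2          Z2 ⇒ X2               Z2 ⇒ B1 ⇒ X2
```
Figure 1: (a) A causal diagram; (b, c) two policy scopes, with double arrows for decision rules. The reward $Y$, a child of $Z_1,Z_2,X_1,X_2$, is omitted.

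This paper asks how much arithmetic such comparisons can require, and whether any procedure can carry them all out. Our contributions are as follows. (1) We prove that redundancy in a mixed policy scope is undecidable. (2) We show that the cardinalities of a single variable at which a scope is needed can form any recursively enumerable set of integers above three. (3) We show that every computable bound on the exponent of the minimax regret is arbitrarily loose on some instances. Proofs are given in Appendix A, and related work is discussed in Appendix B.

### 1.1 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\Omega_V$ for the domain of a variable $V$. A structural causal model (SCM) $M$ has mutually independent exogenous variables $\boldsymbol U$ and endogenous variables $\boldsymbol V$. It is *compatible* with a directed acyclic diagram $\mathcal G$ if every endogenous variable is a function of its parents in $\mathcal G$. Endogenous domains are finite, and the reward $Y$ is binary. As usual, the diagram does not specify the other domains. It is *unconfounded* if every exogenous variable has one child.

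A *policy scope* $\mathcal S$ is a set of pairs $\langle X,\boldsymbol S_X\rangle$, each consisting of an action $X\ne Y$ and its covariates $\boldsymbol S_X\subseteq\boldsymbol V\setminus\{Y\}$. Replacing the parents of every action by its covariates must leave the diagram acyclic. A policy $\pi\in\Pi_{\mathcal S}$ replaces the mechanism of each action by a decision rule $\pi(X\mid\boldsymbol S_X)$. The value of the scope is

$$\operatorname{val}_M(\mathcal S)=\max_{\pi\in\Pi_{\mathcal S}}\mathbb E_M[Y\mid \mathrm{do}(\pi)].\tag{1}$$

The expectation is linear in each rule, so a deterministic policy attains the maximum. The empty scope $\emptyset$ leaves the system alone. A *mixed policy scope* $\mathbb S$ is any collection of scopes [17, Def. 1].

A set is *recursively enumerable* (r.e.) if a program lists its elements. A decision problem is $\Pi^0_1$-*complete* if it and the non-halting problem are many-one reducible to each other. Such a problem is undecidable.

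## 2 Redundancy in Mixed Policy Scopes

We use redundancy in the sense of [17, Sec. 2.1]: removing the scope never lowers the optimal reward.

**Definition 1.** Given $\mathcal G$ and $\mathbb S$, a *witness* for $\mathcal S\in\mathbb S$ is an SCM $M$ compatible with $\mathcal G$ such that $\operatorname{val}_M(\mathcal S)>\operatorname{val}_M(\mathcal S')$ for every other $\mathcal S'\in\mathbb S$. A scope is *redundant* if it has no witness.

**Theorem 1.** *Deciding from $(\mathcal G,\mathbb S,\mathcal S)$ whether $\mathcal S$ is redundant is $\Pi^0_1$-complete. This remains true for unconfounded $\mathcal G$ and $\mathcal S=\emptyset$, under either one of the following restrictions:*

*(i) every scope has at most ten actions, each with at most four covariates;*

*(ii) $|\mathbb S|\le c$, for a certain absolute constant $c$.*

In words, no algorithm can tell whether standard care could ever beat all the regimens on a given list.

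**Corollary 1.** *No sound proof system with mechanically checkable proofs establishes every true redundancy. Moreover, no computable function of $(\mathcal G,\mathbb S)$ bounds the endogenous cardinalities needed for a witness.*

The second statement contrasts with canonical SCMs [14, 17], which bound the *exogenous* cardinalities once the endogenous ones are given. For fixed endogenous domains, redundancy is indeed decidable (Lem. 6 in the appendix).

### 2.1 Rerouting Treatment Pathways

We first generalize Fig. 1. A *pathway* $i$ consists of a source $Z_i$, relays $B_i^1,\dots,B_i^\ell$ and outlets $X_i^1,\dots,X_i^p$, with arrows

$$Z_i\to B_i^1\to\cdots\to B_i^\ell\to X_i^j\qquad(j\in[p]).$$

A *pathway diagram* consists of disjoint pathways and a reward $Y$ whose endogenous parents are all the sources and outlets. Every variable has its own exogenous parent. The *capacity* of pathway $i$ in an SCM is $q_i=\min_j|\Omega_{B_i^j}|$. Except in the proof of Thm. 1(ii), we take $\ell=p=1$.

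**Definition 2.** A *task* $N$ consists of:

- a nonempty set $J$ of pathways, called *senders*;
- a set $\boldsymbol W$ of relays, called *wires*, lying on pathways outside $J$, which are called *donors*;
- a set $\boldsymbol R_{ij}\subseteq\boldsymbol W$ of wires read by each outlet $X_i^j$ of each sender.

The task is *solvable* at capacities $\boldsymbol q$ if there are maps $e_W:\prod_{i\in J}[q_i]\to[q_{i(W)}]$, where $i(W)$ is the pathway of $W$, such that for all $i\in J$ and $j\in[p]$ the outputs $(e_W)_{W\in\boldsymbol R_{ij}}$ determine the $i$-th input.

Lowering the capacity of a sender, or raising that of a donor, preserves solvability. Every task defines a scope

$$\begin{aligned}\mathcal S(N)={}&\{\langle W,\{Z_i:i\in J\}\rangle:W\in\boldsymbol W\}\\&\cup\{\langle X_i^j,\boldsymbol R_{ij}\rangle:i\in J,\ j\in[p]\}\\&\cup\{\langle X_i^j,\{Z_i\}\rangle:i\text{ a donor},\ j\in[p]\}.\end{aligned}\tag{2}$$

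For instance, Fig. 1b has sender $1$ and donor $2$.

**Lemma 1.** *In a pathway diagram, the following hold.*

*(a) If $N$ is solvable at the capacities of $M$, then $\operatorname{val}_M(\mathcal S(N))\ge\operatorname{val}_M(\emptyset)$.*

*(b) For every $\boldsymbol q$ there is an SCM $M_{\boldsymbol q}$ with capacities $\boldsymbol q$ in which $\operatorname{val}(\emptyset)=1$, and $\operatorname{val}(\mathcal S(N))<1$ for every $N$ that is unsolvable at $\boldsymbol q$.*

One family of tasks will do most of the work. In a *rounding task*, the senders are divided into groups $J_1,J_2$, whose capacities have products $u,v$. The wires, one per donor, are divided into groups $\boldsymbol W_1,\boldsymbol W_2$, whose capacities have products $h,w$. An empty product is $1$. Outlets in $J_1$ read all the wires, while outlets in $J_2$ read only $\boldsymbol W_2$.

**Lemma 2.** *A rounding task is solvable if and only if some integer $r$ satisfies $u/h\le r\le w/v$.*

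As an example, let $u=w=3$ and $v=h=2$. Both counting conditions $v\le w$ and $uv\le hw$ hold. The task is still unsolvable, because $3/2$ is not an integer.

## 3 Arithmetic over Domain Cardinalities

By Lem. 1, a witness for $\emptyset$ must make all the listed tasks unsolvable at once. Its cardinalities therefore solve a system of constraints of the following kind.

**Definition 3.** Let $u,h,w,v$ be monomials with coefficient one in positive integer unknowns. The *gap constraint* $u/h\rhd w/v$ states that no integer $r$ satisfies $u/h\le r\le w/v$.

An unknown may occur several times in a constraint, whereas a pathway plays only one role in a task. A diagram also cannot require two cardinalities to be equal. We resolve this by representing each unknown by several pathways and listing every way of using them.

A *template* is a task whose senders and donors are labeled by unknowns, with each unknown labeling at most two senders and at most two donors. It is solvable at an assignment $\boldsymbol x$ if it is solvable when each pathway has the capacity named by its label. A gap constraint gives a rounding template with one pathway per factor of $u,h,w,v$. By Lem. 2, the constraint holds exactly when this template is unsolvable.

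---
**Algorithm 1** COMPILE

**Input:** A finite set of templates.

1. Give each unknown a *pool* of four pathways. An unknown that occurs at most once in each template may instead receive a pool of one.
2. Let $\mathcal G$ be the pathway diagram on all the pools.
3. *Place* each template in every possible way: map its pathways injectively into $\mathcal G$, each into the pool of its label.
4. Return $\mathcal G$ and $\mathbb S=\{\emptyset\}\cup\{\mathcal S(N):N\text{ is a placed template}\}$.

---

For an SCM $M$, let $\boldsymbol x(M)$ assign to each unknown the second smallest capacity in its pool, or the only capacity if the pool has one member.

**Lemma 3.** *For the output of* COMPILE*, the set $\{\boldsymbol x(M):M\text{ is a witness for }\emptyset\}$ is exactly the set of assignments at which no template is solvable.*

For integers, $a\rhd b$ simply means $a>b$. With fractions, gap constraints can also force two large integers to be adjacent.

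**Lemma 4.** *For positive integers $\mu,t,a,b$, the constraints*

$$a\rhd b,\qquad \frac ab\rhd\frac{a^2}{b^2},\qquad t\rhd\mu,\qquad\frac{\mu b}{a}\rhd\frac{tb}{a}\tag{3}$$

*imply $t=\mu+1$. Conversely, if $\mu\ge3$ and $t=\mu+1$, they hold with $a=2\mu+1$ and $b=2\mu-1$.*

Since $\mu$ may be a product of two unknowns, Eq. (3) provides both successor and multiplication. These suffice to express any polynomial equation.

**Lemma 5.** *From a program enumerating $A\subseteq\{3,4,\dots\}^d$, one can compute a finite system of gap constraints whose positive integer solutions project onto exactly $A$. Each constraint gives a template with at most four senders and three donors.*

Combining these lemmas describes the cardinalities at which a scope can be needed.

**Theorem 2.** *From a program enumerating $A\subseteq\{4,5,\dots\}$, one can compute an unconfounded diagram $\mathcal G$, a mixed scope $\mathbb S$ satisfying restriction (i) of Thm. 1, and a variable $B$, such that a witness for $\emptyset$ with $|\Omega_B|=n$ exists if and only if $n\in A$.*

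For example, there is a fixed list of regimens that standard care can beat precisely when the number of states of one chart entry is a prime above three. For another list, standard care is redundant if and only if Goldbach's conjecture holds.

## 4 Regret over Mixed Policy Scopes

A witness may favor its scope by only a small margin. We now show that its existence can still change the polynomial order of the regret.

We follow the protocol of [17]. In each of $T$ episodes, the learner deploys a policy from a scope in $\mathbb S$ and then observes all endogenous variables. Define

$$R_k(T)=\max_{\text{domains of size}\le k}\ \inf_{\text{learners}}\ \sup_M\ \mathbb E\Big[\sum_{t=1}^T\big(\max_{\mathcal S\in\mathbb S}\operatorname{val}_M(\mathcal S)-Y_t\big)\Big].\tag{4}$$

Here the learner knows $\mathcal G$, $\mathbb S$, $T$ and the domains, and $M$ ranges over compatible SCMs with those domains.

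**Definition 4.** The *regret exponent* $\omega(\mathcal G,\mathbb S)$ is the infimum of all $a\ge0$ for which some constant $C$ gives $R_k(T)\le C\sqrt{k^aT}\ln^C(kT)$ for all $k,T\ge2$.

The bound of [17, Thm. 1] is $\tilde O(\Delta(\mathcal G,\mathbb S)\sqrt{|\mathbb S|T})$, where $\Delta$ sums square roots of the sizes of certain probability tables. The largest number of variables in one of these tables is thus a computable upper bound on $\omega$. One may hope that a sharper graphical quantity gives $\omega$ itself.

To see that none does, take a pair $(\mathcal G,\mathbb S)$ constructed for Thm. 2. Add variables $D_1,\dots,D_m,X_0$, each with its own exogenous parent, and arrows $D_j\to X_0\to Y$. Call the resulting diagram $\mathcal G^m$, and let

$$\mathcal S_D=\{\langle D_j,\emptyset\rangle:j\in[m]\},\qquad \mathbb S^m=\{\mathcal S_D\}\cup\big\{\mathcal S\cup\{\langle X_0,\emptyset\rangle\}:\mathcal S\in\mathbb S\setminus\{\emptyset\}\big\}.$$

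A learner who leaves the pathways alone can now control $X_0$ only through a combination of $m$ treatments.

**Theorem 3.** *If $\emptyset$ is redundant in $(\mathcal G,\mathbb S)$, then $(\mathcal G^m,\mathbb S^m)$ has $R_k(T)=O(\sqrt{k^{12}T\ln k})$. Otherwise, $R_k(T)=\Omega(\sqrt{k^mT})$ for all sufficiently large $k$ and all $T\ge k^m$. The implied constants do not depend on $k$ or $T$.*

For every fixed $m>12$, it is therefore undecidable whether $\omega\le12$ or $\omega\ge m$, even under the promise that one of them holds.

**Corollary 2.** *Every computable integer-valued function $\hat\omega(\mathcal G,\mathbb S)$ satisfying $\hat\omega\ge\omega$ is unbounded on the instances with $\omega\le12$.*

## 5 Conclusions

We asked whether the redundant members of a mixed policy scope can be recognized from the causal diagram, and proved that they cannot. Comparisons among small scopes in an unconfounded diagram already express arbitrary Diophantine equations. As a result, effective pruning rules are necessarily incomplete, and computable regret exponents are necessarily loose.

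Our lists are arbitrary, as in [17], and some of their actions read other actions without reading those actions' covariates. The results do not settle the special cases of two scopes, of scopes with perfect recall, or of the list of *all* scopes over given intervenable and observable variables [7]. We also leave open whether redundancy up to a fixed additive loss can be decided.

## A Proofs

### A.1 Tasks and Witnesses

*Proof of Lem. 1.* (a) Consider the exogenous parents of the relays and outlets of all senders and donors. They are independent of the remaining exogenous variables. Fix them at values for which the conditional expected reward, without intervention, is at least $\operatorname{val}_M(\emptyset)$.

On each of these pathways, let $\psi_i(Z_i)\in[q_i]$ be the value now taken by a relay of smallest domain. Every outlet of the pathway then has the form $X_i^j=\phi_{ij}(\psi_i(Z_i))$.

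Define a policy for $\mathcal S(N)$ as follows. Each wire $W$ takes the value $e_W((\psi_i(Z_i))_{i\in J})$, which is possible since $|\Omega_W|\ge q_{i(W)}$. Each outlet of a sender recovers $\psi_i(Z_i)$ from $\boldsymbol R_{ij}$ and applies $\phi_{ij}$. Each outlet of a donor computes $\phi_{ij}(\psi_i(Z_i))$ from $Z_i$.

The other pathways are unchanged, and no relay is a parent of $Y$. The expected reward of this policy is therefore the conditional expectation fixed above.

(b) Give every variable on pathway $i$ the domain $[q_i]$. Let the sources be independent and uniform, and let each relay and outlet copy its parent. Let $Y=1$ exactly when every outlet equals its source. Then $\operatorname{val}(\emptyset)=1$.

If $\operatorname{val}(\mathcal S(N))=1$, some deterministic policy earns reward one for every value of the sources. Its rules for the wires are maps $e_W$ as in Def. 2, and its rules for the senders' outlets recover the inputs. Hence $N$ is solvable at $\boldsymbol q$. □

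*Proof of Lem. 2.* Every wire sees all the inputs. We may thus treat the inputs as a pair $(s_1,s_2)\in[u]\times[v]$ and the wires as a pair $(c_1,c_2)\in[h]\times[w]$. The requirements are that $c_2$ determine $s_2$ and that $(c_1,c_2)$ determine $s_1$.

In a solution, distinct values of $s_2$ use disjoint sets of values of $c_2$. Some value of $s_2$ therefore uses $r\le w/v$ of them. For this $s_2$, the $u$ values of $s_1$ have distinct encodings, so $u\le hr$.

Conversely, given such an $r$, map $s_1$ injectively to a pair $(c_1,s')\in[h]\times[r]$. Then map $(s',s_2)\in[r]\times[v]$ injectively to $c_2\in[w]$. □

*Proof of Lem. 3.* Suppose a template is solvable at $\boldsymbol x(M)$. Sort each pool of four by capacity. Place the template's senders among the first two pathways of their pools, and its donors among the last two. A pool of one is used at most once, so it causes no conflict.

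Each sender now has capacity at most the value of its label, and each donor has capacity at least the value of its label. The placed task is thus solvable at the capacities of $M$. By Lem. 1(a), $M$ is not a witness.

Conversely, suppose no template is solvable at $\boldsymbol x$. Let $\boldsymbol q$ give every pathway in a pool the value of that pool's unknown. Every placed task is then unsolvable. By Lem. 1(b), $M_{\boldsymbol q}$ is a witness, and $\boldsymbol x(M_{\boldsymbol q})=\boldsymbol x$. □

### A.2 Gap Constraints

*Proof of Lem. 4.* Put $\theta=a/b$. The first and third constraints say that $\theta>1$ and $t>\mu$. A closed interval containing no integer has length less than one. The second constraint therefore gives $\theta^2-\theta<1$, so $\theta<2$. The fourth gives $(t-\mu)/\theta<1$. Hence $0<t-\mu<2$, and $t=\mu+1$.

For the converse, the first and third constraints are immediate. Since $\mu\ge3$, we have $1<\theta\le7/5$. Thus $[\theta,\theta^2]\subset(1,2)$, which is the second constraint. Finally,

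$$\mu(2\mu-1)=(\mu-1)(2\mu+1)+1,\qquad(\mu+1)(2\mu-1)=\mu(2\mu+1)-1.$$

Dividing by $2\mu+1$ gives $\mu-1<\mu/\theta<t/\theta<\mu$, which is the fourth. □

*Proof of Lem. 5.* We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]. From a program enumerating $A$, one can compute an integer polynomial $F$ such that a tuple $\boldsymbol x$ of positive integers lies in $A$ if and only if $F(\boldsymbol x,\boldsymbol y)=0$ for some integers $\boldsymbol y$.

Substitute $\boldsymbol y=\boldsymbol y'-\boldsymbol y''$, and write the resulting polynomial as $P-Q$, where $P,Q$ have nonnegative coefficients. The positive solutions of

$$x_1(P+1)=x_1(Q+1)\tag{5}$$

project onto $A$. Each point of $A$ also extends to a solution with all entries at least $3$, since we may add the same number to $\boldsymbol y'$ and $\boldsymbol y''$.

Both sides of Eq. (5) are built from the unknowns by sums and products, without constants. Name every intermediate result by a new unknown. Then eliminate sums using Robinson's identity [13]: for positive integers,

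$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1.$$

Indeed, the right-hand equation simplifies to $(x+y)z=z^2$. After naming intermediate results again, every equation has the form $t=x+1$, $t=xy$ or $t=x$. Replace each equation $t=\mu$ of the last two forms by $s=t+1$ and $s=\mu+1$, with $s$ new.

Every equation now has the form $t=\mu+1$, with $\mu$ a monomial of degree one or two. Each point of $A$ still extends to a solution with all entries at least $3$, because sums, products and successors preserve this bound.

Replace each equation by the constraints (3), with its own new unknowns $a,b$. By Lem. 4, every solution of the constraints solves the equations, and every solution of the equations with entries at least $3$ extends to a solution of the constraints. The projection is thus $A$.

In the four templates arising from Eq. (3), the senders are labeled by the factors of $a$, $ab^2$, $t$ and $\mu ba$, respectively. The donors are labeled by the factors of $b$, $ba^2$, $\mu$ and $atb$. There are at most four senders and three donors, and no unknown occurs more than twice in either role. □

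*Proof of Thm. 2.* Apply Lem. 5 to $\{(n-1,n+1):n\in A\}$, with coordinates $x_1,x_2$. Add an unknown $x_0$ and the constraints $x_0\rhd x_1$ and $x_2\rhd x_0$. The values taken by $x_0$ in solutions are exactly the elements of $A$.

Run COMPILE with a pool of one for $x_0$, and let $B$ be the relay of that pathway. The claim about witnesses follows from Lems. 2 and 3. By Eq. (2), each scope acts on at most three wires and seven outlets. A wire reads at most four sources, and an outlet reads at most three variables. □

### A.3 Undecidability

We first record what is computable. The reduction to finite exogenous domains is the standard argument of [14, 17].

**Lemma 6.** *For given endogenous domains, it is decidable whether a witness exists.*

*Proof.* Let $L$ be the total number of deterministic policies of all scopes in $\mathbb S$. For any exogenous $U$, the vector of their expected rewards is the average over $U$ of a vector in $[0,1]^L$. By Carathéodory's theorem, $U$ can be given at most $L+1$ states without changing this average. Apply this to the exogenous variables one at a time.

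Only finitely many choices of structural functions remain. For each choice, being a witness is a Boolean combination of polynomial inequalities, with integer coefficients, in the exogenous probabilities. The existence of a real solution is decidable [15]. □

*Proof of Thm. 1.* Running Lem. 6 over all endogenous cardinalities halts exactly when a witness exists. Redundancy is therefore in $\Pi^0_1$. Number the Turing machines $e=1,2,\dots$.

**Restriction (i).** Apply Thm. 2 to the program that runs machine $e$ and prints $4$ if it halts. Then $\emptyset$ is redundant if and only if machine $e$ does not halt.

**Restriction (ii).** We use one fixed system of constraints, and encode $e$ in two further templates. Put

$$n_e=3^{5^e},\qquad r_e=(n_e+1)^4,\qquad I_e=\{n\in\mathbb Z:n_e<n<r_e\}.$$

These intervals are disjoint, since $n_{e+1}=n_e^5\ge r_e$. Fix a system $\Sigma$ given by Lem. 5 for the r.e. set

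$$\{(n,2n,3):n\in I_{e'}\text{ for some halting machine }e'\},$$

with coordinates $x_1,x_2,x_3$.

Given $e$, use pathways with $\ell=r_e$ relays and $p=\binom{r_e}{2}$ outlets. Take the rounding templates of $\Sigma$, with each donor lending its first relay, and add two more.

- Template $N_1$ has one sender labeled $x_1$ and one donor labeled $x_3$, which lends $5^e$ relays. Every outlet of the sender reads all these wires.
- Template $N_2$ has two senders labeled $x_1$ and one donor labeled $x_2$, which lends all $r_e$ relays. For every pair of wires, each sender has an outlet that reads just that pair.

Every template involves at most seven pathways. Hence COMPILE produces at most $c=1+4^7(|\Sigma|+2)$ scopes, a number independent of $e$. By Lem. 3, a witness exists if and only if there are a halting machine $e'$ and an $n\in I_{e'}$ such that $N_1$ and $N_2$ are both unsolvable at $(n,2n,3)$. We need three facts about these templates.

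First, $N_1$ is unsolvable exactly when $n>n_e$.

Second, $N_2$ is solvable when $n\ge r_e$. By Bertrand's postulate there is a prime $\rho$ with $n\le\rho\le2n$. For inputs $s_1,s_2\in[n]$, let wire $j\in[r_e]$ carry $s_1+js_2\bmod\rho$. The indices $j$ are distinct modulo $\rho$, so any two wires determine both inputs.

Third, $N_2$ is unsolvable when $n=n_e+1$. Each wire has $2n<n^2$ states, so it takes the same value on some two distinct input tuples. There are fewer than $n^4=r_e$ pairs of tuples, so two wires confuse the same pair. These two wires cannot determine both inputs.

If a witness exists, the first two facts give $n\in I_e$. Then $e=e'$, so machine $e$ halts. If machine $e$ halts, the first and third facts give a witness with $n=n_e+1$. Thus $\emptyset$ is redundant exactly when machine $e$ does not halt. □

*Proof of Cor. 1.* Given a sound and complete proof system, one could decide redundancy by searching in parallel for a proof and, using Lem. 6, for a witness. Given a computable bound on the cardinalities, one could decide it by finitely many applications of Lem. 6. Both contradict Thm. 1. □

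### A.4 Regret Bounds

We use two published results.

- With $K$ arms, $E$ experts and rewards in $[0,1]$, EXP4 has expected regret at most $\sqrt{2TK\ln E}$ against the best expert, for every fixed sequence of rewards and advice [5, Thm. 18.1]. It can be run by drawing an expert from weights determined by past rounds and following that expert's advice.
- There is an absolute constant $c_0>0$ such that, for $T\ge K\ge2$, every algorithm has expected regret at least $c_0\sqrt{KT}$ on some $K$-armed Bernoulli bandit [1, Thm. 5.1 and its proof].

*Proof of Thm. 3.* **Redundant case.** Fix an SCM compatible with $\mathcal G^m$. Under $\mathcal S_D$, the variable $X_0$ is independent of the pathways and of the exogenous parent of $Y$. Hence $\operatorname{val}(\mathcal S_D)\le\mathbb E[Y\mid\mathrm{do}(x_0)]$ for some $x_0$. Fixing this $x_0$ gives an SCM compatible with $\mathcal G$, in which some nonempty $\mathcal S\in\mathbb S$ does at least as well as $\emptyset$. An optimal policy therefore exists in a scope other than $\mathcal S_D$.

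Run EXP4 with the deterministic policies of these other scopes as experts. Each policy has at most eleven rules, and each rule has at most four covariates. Thus

$$\ln E\le\ln|\mathbb S|+11k^4\ln k.$$

An arm consists of one of these scopes together with values for $X_0$ and for the outlets on which the scope acts. There are at most seven such outlets, so $K\le|\mathbb S|k^8$.

Fix the exogenous values of all episodes. Wires affect $Y$ only through intervened outlets, so every arm has a well-defined reward in every episode. The arm selected by an expert is a function of the sources. No policy affects the sources, and the learner observes them by the end of the episode. It can therefore deploy the drawn expert and then compute all the advice needed for the update. Averaging the guarantee over the exogenous values gives

$$R_k(T)\le\sqrt{2T|\mathbb S|k^8\big(\ln|\mathbb S|+11k^4\ln k\big)}.$$

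**Non-redundant case.** Let $M$ be a witness, with $o=\operatorname{val}_M(\emptyset)$. Choose $g\in(0,1]$ so that every other scope has value at most $o-g$. Let $k$ be at least the largest endogenous cardinality of $M$.

For each $\nu:[k]^m\to[0,1]$, extend $M$ as follows. Each $D_j$ has domain $[k]$ and is constant in the absence of intervention. The variable $X_0$ is Bernoulli with mean $\nu(D_1,\dots,D_m)$. Using an independent coin, let $Y$ equal $X_0$ with probability $g/2$, and the reward of $M$ otherwise.

The intervention $\mathrm{do}(\boldsymbol d)$ earns $(1-g/2)o+(g/2)\nu(\boldsymbol d)$ in expectation. A policy from any other scope earns at most

$$(1-g/2)(o-g)+g/2\le(1-g/2)\,o.$$

Its regret in that episode is thus at least $(g/2)\max_{\boldsymbol d}\nu(\boldsymbol d)$. It also intervenes on $X_0$, so its observations do not depend on $\nu$.

Any learner now yields an algorithm for the Bernoulli bandit with means $\nu$. When the learner sets $\boldsymbol D=\boldsymbol d$, pull arm $\boldsymbol d$, use the result as $X_0$, and simulate the remaining variables. When it chooses another scope, simulate the whole episode, pull an arbitrary arm, and discard the result.

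In both cases, the learner's expected regret in the episode is at least $g/2$ times that of the bandit algorithm. For $T\ge k^m$, this gives $R_k(T)\ge(c_0g/2)\sqrt{k^mT}$. □

*Proof of Cor. 2.* By Thm. 3, $\omega(\mathcal G^m,\mathbb S^m)\le12$ in the redundant case. In the other case, taking $T=k^m$ and letting $k\to\infty$ gives $\omega(\mathcal G^m,\mathbb S^m)\ge m$.

Suppose that $\hat\omega\le L$ whenever $\omega\le12$, and fix $m>L$. Then $\hat\omega(\mathcal G^m,\mathbb S^m)\le L$ if and only if $\emptyset$ is redundant in $(\mathcal G,\mathbb S)$. Applied to the instances in the proof of Thm. 1(i), this test decides the halting problem, a contradiction. □

## B Related Work on Pruning and Undecidability

Lee and Bareinboim characterized the possibly optimal intervention sets in the absence of covariates [6], and developed pruning conditions for scopes with covariates [7]. The value of a single observation has a complete criterion in soluble influence diagrams [16], and partial criteria in insoluble ones [3]. Thm. 1 shows that no extension of these criteria covers all the mixed scopes of [17].

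The closest undecidability results we know are due to Li. He proved that one cannot decide whether a communication network has a code over *some* alphabet [8], or which independences follow from a *pair* of Bayesian network structures [10]. Our tasks are simple network coding problems, but the quantifiers differ. Redundancy requires that for *every* assignment of cardinalities, some task on the list have a code. A code over one alphabet does not establish this, and our proof does not use [8]. In Thm. 1(i), each task has bounded size and is solved explicitly by Lem. 2. The difficulty comes entirely from the cardinalities that the tasks share.

Representing unknowns by cardinalities is an established technique. It appears in the reduction from Hilbert's tenth problem to query containment [4], and in Li's interpretation of arithmetic in the first-order theory of independence [9]. The definition of addition from successor and multiplication is Robinson's [13]. Template $N_2$ is the familiar combination network, of the kind used to force large alphabets in [12], and its solution is a Reed–Solomon code. To our knowledge, the new steps are the translation from scopes to gap constraints (Lems. 1–3), the definition of successor by those constraints (Lem. 4), and the consequence for regret (Thm. 3).
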